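# FINITE TERMINATION FOR PIECEWISE LINEAR SYSTEMS IN TERMS OF THE HAMMING DISTANCE OF THE INITIAL GUESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of wetting and drying lead to systems $\max\{0,x\}+Tx=b$ of size $n$, which the Newton-type iteration of Brugnano and Casulli solves exactly with at most $n+1$ linear solves. It may need all of them even when the initial guess has a single wrong sign. Here the rule that updates the signs is modified so that at most $d+1$ solves are needed, where $d\le n$ is the number of wrong signs in the initial guess. A random guess then gives at most $n/2+1$ solves in expectation on every system. The matrix $T$ may be a nonsingular M-matrix, or an irreducible singular one under the usual condition for unique solvability, and it need not be symmetric. The rule uses a vector $w>0$ with $Tw\ge0$ (strictly, if $T$ is reducible), which costs one more solve when it is not known. A variant with at most $d+2$ solves covers H-matrices with positive diagonal and known dominance weights. For M-matrices that are not necessarily symmetric, and methods that access the data only through linear solves and matrix–vector products, matching lower bounds are proved.

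**Key words.** piecewise linear systems, Newton-type methods, finite termination, warm start, M-matrices, linear complementarity problems.

**AMS subject classifications.** 90C33, 90C53, 65H10, 65Y20.

## 1. Introduction

Semi-implicit schemes for free-surface flow keep the water depth nonnegative by solving, at each time step, a system

$$F(x)\equiv x^{+}+Tx=b,\qquad x^{+}=\max\{0,x\},\qquad x\in\mathbb R^n. \tag{1.1}$$

Cell $i$ is *wet* if $x_i>0$ and *dry* otherwise. Maxima and inequalities between vectors are meant componentwise. Unless otherwise stated, one of the following properties is assumed:

**M1:** $T$ is a nonsingular M-matrix, or

**M2:** $T$ is an irreducible singular M-matrix and $v^\top b>0$, where $v>0$ and $v^\top T=0$.

The hypotheses T1 and T2 of Brugnano and Casulli [3], with their condition on $b$, are the symmetric irreducible cases of M1 and M2.

A *pattern* is a diagonal matrix $P$ with diagonal entries $p_i\in\{0,1\}$. The pattern $P(x)$ has $p_i=1$ exactly when $x_i>0$. Under M1 every pattern is called *admissible*, and under M2 every nonzero one. The iteration of [3] starts from an admissible $P^0$ and reads

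$$(P^k+T)x^{k+1}=b,\qquad P^{k+1}=P(x^{k+1}),\qquad k=0,1,\dots \tag{1.2}$$

The main theorem of that paper [3, Theorem 2.5] states that the solution $x^*$ is reached within $n+1$ iterations.

In a simulation, $P^0$ is inherited from the previous time step. Its Hamming distance from $P^*=P(x^*)$,

$$d=\#\{i:\ p_i^0\ne p_i^*\}, \tag{1.3}$$

is the number of cells that change status, which is usually much smaller than $n$. It is noted in [3] that one iteration suffices when $d=0$, and that the distance can grow only in the first step. That step, however, can destroy a good guess: Proposition 3.1 below gives a system on which (1.2) takes $n+1$ iterations although $d=1$.

The present paper replaces $n+1$ by $d+1$, for every admissible initial guess. The linear systems keep the form (1.2), and only the update of the pattern is changed. The new update uses a *weight vector*, that is, a vector $w$ such that

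$$w>0,\qquad Tw\ge0,\qquad\text{and}\quad Tw>0\ \text{ if $T$ is reducible.} \tag{1.4}$$

For irreducible matrices with nonnegative row sums, including both test problems of [3], one can take $w=\mathbf 1$. In general, one linear solve gives $w=T^{-1}\mathbf 1$ under M1, or the positive null vector of $T$ under M2. When no guess is available, a random one halves the bound of [3], to $n/2+1$ in expectation.

System (1.1) is a linear complementarity problem in the variables $x^+$ and $x^+-x$, so several lines of earlier work apply to it.

Pivoting methods are the closest. Chandrasekaran's method for M-matrices [6] and the parametric method of Pang and Chandrasekaran for H-matrices [14] never undo a pivot, and hence need at most $n$ of them; see also [9], and [15] for two-sided bounds. These methods start from a prescribed extreme pattern. From an arbitrary pattern, Foniok, Fukuda, Gärtner and Lüthi [10] proved a bound of $2n$ pivots for M-matrices. Chen and Xia [7] recently obtained an $O(n)$ bound under a fixed contraction condition. The theory of unique sink orientations [10, 19] shows that a pivot sequence of length $d$ exists. The difficulty is to follow such a sequence without knowing $x^*$.

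Iteration (1.2) itself is a semismooth Newton method, closely related to the primal-dual active set method [12] and to Howard's algorithm [2]. Finite termination has been extended to nonsymmetric and singular M-matrices [5, 11] and to nonlinearities with two breakpoints [4]. For one breakpoint, the bounds in [5, 11] remain between $n$ and $n+2$. Guo [11] points out that the argument of [3] gives $n+2$ for a general start in the nonsingular case. The growth of iteration counts under mesh refinement is studied in [16].

Approximate solutions can be obtained faster. For symmetric M-matrices, Vladu's interior point method [20] takes $n^{1/3}$ iterations up to a logarithmic factor, and for graph Laplacians a nearly linear time algorithm is known [8]. Such bounds depend on the accuracy, whereas those below concern the exact solution and involve no numerical parameter. Bounds in terms of the quality of a guess are also the aim of algorithms with predictions, see, e.g., [17]. To the author's knowledge, neither the bound $d+1$ from an arbitrary pattern nor the bound $n/2+1$ has been obtained before.

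Section 2 presents the iteration, proves the bounds, and extends them to H-matrices and to several breakpoints. Section 3 analyzes two families of test problems, which separate the new iteration from (1.2) and yield the lower bounds. Section 4 lists what remains open. Exact arithmetic is assumed throughout.

## 2. The modified Newton-type iteration

For an admissible pattern $P$, the matrix $P+T$ is a nonsingular M-matrix. Its inverse is therefore nonnegative, and it is positive when $T$ is irreducible [1, Chapter 6]. Write

$$x(P)=(P+T)^{-1}b .$$

The first lemma collects known facts (see [3, 11]), with a proof for completeness.

LEMMA 2.1. *Assume* **M1** *or* **M2**, *and let $P$ be admissible.*

(i) *Under* **M2**, *there is an index $i$ with $p_i=1$ and $x_i(P)>0$.*

(ii) *If $F(y)\le b$, then $y\le x(P)$. Moreover, $y<x(P)$ if $F(y)<b$, or if $T$ is irreducible and $F(y)\neq b$.*

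(iii) *System (1.1) has a unique solution $x^*$. The pattern $P^*$ is admissible and $x^*=x(P^*)$.*

*Proof.* Part (i) follows from $v^\top Px(P)=v^\top b>0$. Since $Py\le y^+$ for every $y$,

$$(P+T)\,(x(P)-y)\ \ge\ b-F(y),$$

and (ii) follows from the sign properties of the inverse.

For (iii), start (1.2) from $P^0=I$. By (i), all its patterns are admissible. For $k\ge1$,

$$(P^k+T)x^k=F(x^k)\ge(P^{k-1}+T)x^k=b,$$

whence $x^{k+1}\le x^k$. The patterns thus decrease until two consecutive ones coincide, which gives a solution. Any solution $y$ has an admissible pattern, because $v^\top y^+=v^\top b>0$ under M2, and it satisfies $y=x(P(y))$. By (ii), any two solutions bound each other. ∎

Call an index a *violator* of $P$ if $P$ and $P(x(P))$ differ there. Iteration (1.2) changes all violators, but at some of them $P$ may already agree with $P^*$. The next lemma identifies violators at which $P$ is certainly wrong.

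LEMMA 2.2. *Assume* **M1** *or* **M2**. *Let $w$ satisfy (1.4), let $P$ be admissible, and put $x=x(P)$.*

(i) *If $x_i\le0$, then $x_i^*\le0$.*

(ii) *Suppose that $x_i>0$ whenever $p_i=1$, and that*

$$t=\max\{x_i/w_i:\ p_i=0\}>0 .$$

*Then $x^*>x-tw$. In particular, $x_i^*>0$ at every index attaining this maximum.*

*Proof.* Lemma 2.1(ii) with $y=x^*$ gives $x^*\le x$, which proves (i).

For (ii), let $y=x-tw$. Since $b=Px+Tx$,

$$b-F(y)=t\,Tw+(Px-y^+).$$

If $p_i=0$, then $y_i\le0$, and the $i$th entry of $Px-y^+$ vanishes. If $p_i=1$, that entry equals $\min\{x_i,tw_i\}>0$. Hence $b-F(y)\ge t\,Tw\ge0$.

The vector $b-F(y)$ is nonzero, because $Tw\ne0$ under M1 and $P\neq0$ under M2. If $T$ is reducible, it is positive by (1.4). Lemma 2.1(ii), applied with the pattern $P^*$, now gives $y<x^*$. ∎

This leads to the following iteration. Given an admissible $P^0$, for $k=0,1,\dots$ solve

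$$(P^k+T)\,x^{k+1}=b. \tag{2.1}$$

Stop if $P(x^{k+1})=P^k$. Otherwise, obtain $P^{k+1}$ from $P^k$ by one of two steps.

**Drying step.** If some indices have $p_i^k=1$ and $x_i^{k+1}\le0$, set $p_i$ to $0$ at all of them.

**Wetting step.** If there is no such index, set $p_i$ to $1$ at the indices that maximize $x_i^{k+1}/w_i$ among those with $p_i^k=0$.

All other entries are kept. The update costs $O(n)$ operations. When $P^0=I$, only drying steps occur and the iterates are those of (1.2).

THEOREM 2.3. *Assume* **M1** *or* **M2**, *let $w$ satisfy (1.4), and let $P^0$ be any admissible pattern. Then the modified iteration is well defined, and it changes only entries at which the current pattern differs from $P^*$. It stops at the exact solution of (1.1) after at most $d+1$ linear solves, with $d$ given by (1.3).*

*Proof.* Under M2, a drying step retains at least one wet index by Lemma 2.1(i), and a wetting step retains all of them. Thus every $P^k$ is admissible. If the iteration stops, then $F(x^{k+1})=(P^k+T)x^{k+1}=b$.

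Suppose that it does not stop at step $k$. In a drying step, Lemma 2.2(i) shows that $p_i^*=0$ at each changed index. In a wetting step, $x_i^{k+1}>0$ whenever $p_i^k=1$. Since $P(x^{k+1})\ne P^k$, some index with $p_i^k=0$ has $x_i^{k+1}>0$ as well. Lemma 2.2(ii) therefore applies, and $p_i^*=1$ at each changed index.

In both cases the Hamming distance to $P^*$ decreases by at least one. This can happen at most $d$ times. ∎

Because the initial pattern is arbitrary, the theorem is useful even when nothing is known about the solution.

COROLLARY 2.4. *Assume* **M1** *or* **M2**, *let $w$ satisfy (1.4), and let $n\ge2$. Draw $P^0$ uniformly among the patterns with an odd number of ones. Then, for every fixed $T$ and $b$, the number $K$ of solves of the modified iteration satisfies $K\le n+1$ and*

$$\mathbb E K\le \frac n2+1,\qquad \Pr\Big(K\ge\frac n2+1+a\Big)\le 2e^{-2a^2/n}\quad(a>0).$$

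*Proof.* The pattern $P^0$ is nonzero, hence admissible. Any $n-1$ of its entries are independent fair bits, so $\mathbb E d=n/2$. Moreover, $d$ is a binomial variable with parameters $(n,1/2)$, conditioned on an event of probability $1/2$. The claims follow from Theorem 2.3 and Hoeffding's inequality. ∎

REMARK 1. Consider $L$ time steps on a fixed set of cells, each satisfying the assumptions of Theorem 2.3 and started from the preceding pattern. The total number of solves is at most $L$ plus the total number of wet/dry transitions. Both $T$ and $b$ may change from step to step.

REMARK 2. A wetting step usually changes a single index, so (1.2) is faster on some systems. If (1.2) needs $K_0$ solves, running the two iterations in alternation produces $x^*$ within $2\min\{K_0,d+1\}$ solves.

Lemma 2.2 depends on the signs of the entries of $T$ and on the convexity of $x^+$. The last result of this section dispenses with both. Consider

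$$\varphi(x)+Tx=b,\qquad \varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))^\top, \tag{2.2}$$

where each $\varphi_i$ is continuous, nondecreasing and piecewise linear, with finitely many breakpoints. In place of M1 or M2, let $T$ be an H-matrix with positive diagonal, and let $w>0$ be given with

$$T_{ii}w_i>\sum_{j\ne i}|T_{ij}|\,w_j,\qquad i=1,\dots,n. \tag{2.3}$$

The nonlinear Jacobi iteration is then a contraction in the norm $\|x\|_w=\max_i|x_i|/w_i$, so (2.2) has a unique solution $x^*$.

The breakpoints of $\varphi_i$ divide the line into closed intervals, called *pieces*. An initial guess selects one piece for each $i$. Let $d$ now be the least total number of moves to an adjacent piece after which every selected piece contains the corresponding $x_i^*$. For (1.1), this is at most the distance (1.3).

Let $m$ be the number of indices $i$ for which pieces of smaller slope occur on *both* sides of the initial piece. An index contributes nothing to $m$ if $\varphi_i$ is convex or concave, or if its initial piece is flat or unbounded. In particular, $m=0$ for (1.1).

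THEOREM 2.5. *Under (2.3), the exact solution of (2.2) can be computed from any initial guess with at most $d+m+2$ linear solves. Each matrix is $T$ plus a nonnegative diagonal matrix, and $O(n)$ further operations are needed per solve.*

*Proof.* Suppose first that $m=0$. Let $[l_i,u_i]$ be the current piece for index $i$, with infinite ends allowed. Let $\psi_i(\xi)=s_i\xi+c_i$ agree with $\varphi_i$ on it, and put $S=\operatorname{diag}(s_i)$.

Each index also carries a sign $\sigma_i$. Initially, $\sigma_i=1$ if no piece to the left has a smaller slope. Otherwise $\sigma_i=-1$, and then no piece to the right has a smaller slope. Once index $i$ has moved, $\sigma_i$ is the direction of its last move. Write $\sigma w$ for the vector with entries $\sigma_iw_i$.

*The step.* Let $x$ and $z$ solve

$$(S+T)x=b-c,\qquad (S+T)z=S\,\sigma w. \tag{2.4}$$

If $\|z\|_w>0$ is attained at index $i$, then row $i$ of the second system and (2.3) give $s_i\|z\|_w<s_i$. Thus $\|z\|_w<1$, and one can define

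$$t=\max_i\ \max\Big\{\frac{x_i-u_i}{w_i-z_i},\ \frac{l_i-x_i}{w_i+z_i}\Big\}. \tag{2.5}$$

If $t\le0$, every $x_i$ lies in its piece and $x=x^*$. Otherwise choose an index attaining the maximum. Move it one piece to the right if the first ratio equals $t$, and one piece to the left if the second does.

*Every move is correct.* The claim is that $x_i^*$ lies strictly beyond the breakpoint being crossed. Assume this for all earlier moves, and put $y=x+tz$. By (2.4) and (2.5),

$$\psi(y-t\,\sigma w)+Ty=b,\qquad l-tw\le y\le u+tw,$$

and the bound corresponding to the move holds with equality. It therefore suffices to prove

$$\|y-x^*\|_w<t. \tag{2.6}$$

Suppose instead that $\mu=\|y-x^*\|_w\ge t$, attained at index $j$. By symmetry, assume $y_j-x_j^*=\mu w_j$. Then $(T(y-x^*))_j>0$ by (2.3), that is,

$$\varphi_j(x_j^*)>\psi_j(y_j-t\sigma_jw_j). \tag{2.7}$$

Also $x_j^*\le y_j-tw_j\le u_j$, which leaves three cases.

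1. If $x_j^*\ge l_j$, then $\varphi_j(x_j^*)=\psi_j(x_j^*)\le\psi_j(y_j-t\sigma_jw_j)$.
2. If $x_j^*<l_j$ and $\sigma_j=-1$, then $\varphi_j(x_j^*)\le\varphi_j(l_j)=\psi_j(l_j)\le\psi_j(y_j+tw_j)$.
3. If $x_j^*<l_j$ and $\sigma_j=1$, then $j$ has never moved, since a correct last move to the right would give $x_j^*>l_j$. All slopes to the left are thus at least $s_j$, and $\varphi_j(x_j^*)\le\psi_j(x_j^*)\le\psi_j(y_j-tw_j)$.

Each case contradicts (2.7). Hence (2.6) holds, and there are at most $d$ moves.

*The count.* Two solves give the first $x$ and $z$. A move at index $i$ changes only the $i$th equation of each system in (2.4). The residuals of the old $x$ and $z$ in the new systems are therefore multiples of the unit vector $e_i$. A single solve with the new matrix and right-hand side $e_i$ updates both vectors. The total is at most $d+2$.

*The case $m>0$.* For each of the $m$ indices, split the initial piece at an interior point. Regard that point as a piece of length zero and slope zero, and start there. The argument above applies unchanged, and the number of moves grows by at most $m$. ∎

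REMARK 3. The ratio test (2.5) comes from path following and parametric pivoting [9, 13, 14, 15]. The new element is the signed shift $\sigma w$, which keeps every move correct from a general start. If (2.2) has $\beta$ breakpoints in total, each index can be started at random in its leftmost or rightmost piece. Then $m=0$, and at most $\beta/2+2$ solves are needed in expectation. Under (2.3), this gives $n/2+2$ for (1.1), and $n+2$ for the nonlinearity $\max\{l,\min\{u,x\}\}$ of [4].

## 3. Test problems

Both families in this section are treated analytically. The first one shows that Theorem 2.3 and Corollary 2.4 fail for the original iteration, already under the hypotheses of [3].

Let $n\ge2$, $\varepsilon>0$, $c_0=0$, and $c_i=\varepsilon^{\,n+1-i}$ for $1\le i\le n$. Define $T$ by

$$(Tu)_i=c_i(u_i-u_{i+1})+c_{i-1}(u_i-u_{i-1}),\qquad u_{n+1}=0 .$$

This is an irreducible, tridiagonal, symmetric nonsingular M-matrix with $T\mathbf 1\ge0$. Take $b=Tg$, where $g=(n-1,n-2,\dots,1,n)^\top$, and put $g_{n+1}=0$.

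PROPOSITION 3.1. *For sufficiently small $\varepsilon$, the guess $P^0=0$ has $d=1$. From it, iteration (1.2) needs $n+1$ solves, while the modified iteration needs two. From the random guess of Corollary 2.4, iteration (1.2) needs at least $n-1$ solves in expectation.*

*Proof.* Given a pattern $P$, let $\nu(i)$ be the least $j>i$ with $p_j=1$, or $n+1$ if there is none. The vector $u=g-x(P)$ solves $(P+T)u=Pg$. Divide each row with $p_i=0$ by $c_i$ and let $\varepsilon\to0$. The limit is the nonsingular system

$$u_i=u_{i+1}\quad(p_i=0),\qquad u_i=g_i\quad(p_i=1).$$

Hence $u_{i+1}\to g_{\nu(i)}$. If $p_i=0$, then $x_i(P)\to g_i-g_{\nu(i)}$. If $p_i=1$, then $x_i(P)/c_i=(Tu)_i/c_i$ has the same limit. The numbers $g_1,\dots,g_{n+1}$ are distinct. Thus, for small $\varepsilon$ and all $P$, the entry $x_i(P)$ is nonzero and has the sign of $g_i-g_{\nu(i)}$.

Let $Q_j$ be the pattern with ones at $1,\dots,j$ and at $n$. By the sign rule, $Q_0$ is a fixed point of (1.2), so $P^*=Q_0$. A pattern with $p_n=0$ is mapped to $Q_{n-1}$. A pattern with $p_n=1$, whose last one before position $n$ is at $j\ge1$, is mapped to $Q_{j-1}$. Since $x^*$ has no zero entry, $x(P)=x^*$ holds only for $P=Q_0$.

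Starting from $0$, iteration (1.2) therefore solves with the $n+1$ patterns $0,Q_{n-1},\dots,Q_0$, whereas Theorem 2.3 applies with $d=1$. From a general start it needs at least $j+1$ solves, where $j$ is the position of the last one before $n$, or $0$ if there is none. For the random guess, $p_1^0,\dots,p_{n-1}^0$ are independent fair bits, so $\mathbb E j\ge n-2$. ∎

The second family concerns all methods that use the data only through linear solves and products. A *query* consists of a number $\gamma$, a vector $c$, and numbers $\alpha_1,\dots,\alpha_n\in[0,1]$. Its *answer* is the pair $(y,r)$ defined by

$$r=Ty-\gamma b,\qquad \alpha_iy_i+(1-\alpha_i)r_i=c_i,\quad i=1,\dots,n. \tag{3.1}$$

This includes products with $T$, solves with principal submatrices of $T$, and solves with $D+T$ for any diagonal $D\ge0$. The right-hand side may be any chosen vector plus a multiple of $b$.

A *method* chooses each query as a measurable function of the earlier answers and of a random seed. Its other computations are free. Its cost $N$ is the index of the first query with $\gamma=1$ and $y=x^*$. A method that finds $x^*$ without such a query can be completed by one more product. The modified iteration with $w=\mathbf 1$ fits this model, with $\gamma=1$, $c=0$ and $\alpha_i=p_i^k/2$.

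THEOREM 3.2. *Fix a method, a dimension $n$, and numbers $0<q\le1/2$ and $\delta>0$. There is a probability distribution on systems (1.1), with $T$ a lower triangular M-matrix satisfying $T\mathbf 1>0$, such that the distance $d$ of the guess $P^0=I$ is binomial with parameters $(n,q)$, and*

$$\mathbb E N\ \ge\ \mathbb E d+1-\delta,\qquad \Pr(N\ge n+1)>0 .$$

*Proof.* Fix a small $\eta>0$. Let $T=I-A$, where $A$ is strictly lower triangular, with independent Gaussian entries of mean $1/(2n)$ and variance $\theta^2$ below the diagonal. Take $\theta$ so small that the event $G$ on which all these entries lie in $[0,1/n]$ has probability at least $1-\eta$. On $G$, the matrix $T$ has the stated properties.

Let $\xi_i=\varepsilon_i\zeta_i$, where the $\zeta_i$ are independent of each other and of $A$, with density $q$ on $(-1,0)$ and $1-q$ on $(0,1)$. The scales $\varepsilon_1\ge\dots\ge\varepsilon_n>0$ will be chosen successively. Put $b=F(\xi)$, so that $x^*=\xi$.

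For every $A$, (3.1) is a unit lower triangular system for $y$. Follow the method for exactly $n$ queries, adding trivial ones if it stops or is undefined. Let $\gamma^k,y^k,r^k$ belong to query $k$, and put $z^k=y^k-\gamma^k\xi$. Subscripts such as ${<}i$ denote subvectors. Let $\tau_i$ be the least $k\le n$ for which

$$\sum_{j\le k}\lambda_j\gamma^j=1,\qquad \sum_{j\le k}\lambda_jz^j_{<i}=0 \tag{3.2}$$

has a solution $\lambda$, with $\tau_i=\infty$ if there is no such $k$. When $\tau_i$ is finite, take the solution of least norm and put $u^i=\sum_{j\le\tau_i}\lambda_jz^j$. Call index $i$ *missed* if $\tau_i=\infty$ or $u_i^i\ne0$. Let $M$ be the number of missed indices.

*Step 1: $N\ge M+1$.* This is clear if $N>n$. Otherwise $(\gamma^N,z^N)=(1,0)$, so every $\tau_i\le N$. The span of the $N$ vectors $(\gamma^k,z^k)$, $k\le N$, contains $(1,0)$ and all the $(1,u^i)$. For a missed index $i$, the first nonzero entry of $u^i$ is at position $i$. The span thus contains $M+1$ independent vectors.

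*Step 2: the answers before query $\tau_i$ reveal almost nothing about $\xi_i$.* Suppose that $\varepsilon_1,\dots,\varepsilon_{i-1}$ have been chosen. Let $B$ be the block of $A$ with rows $\ge i$ and columns $<i$. Let $\Omega$ consist of the seed, $\xi_{<i}$, and the entries of $A$ outside $B$. Let $\Sigma$ be the list of answers to the queries $k\le n$ with $k<\tau_i$.

Given $\Omega$ and the earlier answers, query $k$ is determined. By triangularity, so is $z^k_{<i}$, and hence so is whether $k=\tau_i$. Let $T'$ be the principal submatrix of $T$ on the indices $\ge i$. Then

$$r^k_{\ge i}=T'y^k_{\ge i}-f^k,\qquad f^k=Bz^k_{<i}+\gamma^kh,\qquad h=T'\xi_{\ge i}+\xi^+_{\ge i}.$$

By (3.1), the answer and $f^k$ determine each other through a map that does not involve $h$.

Condition also on $\xi_{\ge i}$, and decompose

$$z^k_{<i}=\sum_{j<k}\mu_jz^j_{<i}+z^\perp,\qquad \kappa=\gamma^k-\sum_{j<k}\mu_j\gamma^j,$$

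where $z^\perp$ is orthogonal to all earlier $z^j_{<i}$ and $\mu$ has least norm. It follows that

$$f^k=\sum_{j<k}\mu_jf^j+Bz^\perp+\kappa h .$$

The earlier answers reveal $B$ only on the span of the earlier $z^j_{<i}$. Conditionally on them, $Bz^\perp$ is therefore Gaussian, with mean $(\mathbb EB)z^\perp$ and covariance $\theta^2\|z^\perp\|_2^2\,I$. This conditioning argument is standard in lower bounds for matrix–vector queries, see, e.g., [18].

If $k<\tau_i$ and $z^\perp=0$, then $\kappa=0$, since otherwise (3.2) would be solvable. So, for $k<\tau_i$, the conditional law of $f^k$ differs in total variation from the one for $h=0$ by at most

$$\min\Big\{1,\ \frac{|\kappa|\,\|h\|_2}{\theta\|z^\perp\|_2}\Big\}, \tag{3.3}$$

read as $0$ when $z^\perp=0$.

Couple the answers, one at a time, with those of the reference process in which $\xi_{\ge i}=0$. The two laws of $\Sigma$ then differ by at most the expectation, in the reference process, of a sum of at most $n$ terms (3.3). In that process $\kappa$ and $z^\perp$ do not depend on $\varepsilon_i,\dots,\varepsilon_n$, while

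$$\|h\|_2\le(\|T'\|_2+1)\sqrt n\,\varepsilon_i .$$

By dominated convergence, $\varepsilon_i$ can be chosen so small that this expectation, averaged over $\Omega$, is at most $\eta$ for all subsequent choices of the scales. With this choice, the law of $(\Omega,\Sigma,\xi_i)$ is within $\eta$, in total variation, of a reference law under which $\xi_i$ has the same distribution and is independent of $(\Omega,\Sigma)$.

*Step 3: each index is missed with probability at least about $q$.* The pair $(\Omega,\Sigma)$ determines $\tau_i$ and, when $\tau_i$ is finite, the query $\tau_i$ and the coefficients $\lambda$. Since $\tau_j\le\tau_i$ for $j<i$, it also determines which indices below $i$ are missed.

Let $\tau_i$ be finite, let $\alpha$ be the number $\alpha_i$ in query $\tau_i$, and put $(y,r)=\sum_{k\le\tau_i}\lambda_k(y^k,r^k)$. The number

$$\rho=\alpha y_i+(1-\alpha)r_i$$

is determined by $(\Omega,\Sigma)$, because the contribution of query $\tau_i$ is prescribed by (3.1). If $i$ is not missed, then $y_{\le i}=\xi_{\le i}$, and $r=Ty-b$ gives $r_i=-\xi_i^+$. Hence

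$$\alpha\xi_i-(1-\alpha)\xi_i^+=\rho. \tag{3.4}$$

The left-hand side has slope $\alpha$ for $\xi_i<0$ and slope $2\alpha-1$ for $\xi_i>0$. These slopes cannot both vanish. Under the reference law, (3.4) thus fails with conditional probability at least $\min\{q,1-q\}=q$. By Step 2, every event $E$ determined by $(\Omega,\Sigma)$ satisfies

$$\Pr(E\text{ and }i\text{ is missed})\ \ge\ q\Pr(E)-2\eta .$$

Take for $E$ first the sure event, and then the event that all earlier indices are missed. This yields

$$\mathbb EM\ge nq-2n\eta,\qquad \Pr(M=n)\ge q^n-2n\eta .$$

Finally, condition on $G$, which leaves the laws of $\xi$ and of the seed unchanged. Then $\mathbb E(M\mid G)\ge nq-3n\eta$ and $\Pr(M=n\mid G)\ge q^n-(2n+1)\eta$. For small $\eta$, Step 1 gives both claims. ∎

For the class M1 and in this model, Theorem 3.2 has three consequences.

- The bound $d+1$ cannot be improved on average, even by randomized methods, for any mean distance in $(0,n/2]$.
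- With $q=1/2$, every method has expected cost at least $n/2+1-\delta$ on some system, which matches Corollary 2.4.
- Every deterministic method has cost at least $n+1$ on some system. A better worst-case bound therefore needs either a good guess or randomness.

## 4. Conclusions

A change in the update of the wet/dry pattern lowers the termination bound for (1.1) from $n+1$ to $d+1$ linear solves, and to $n/2+1$ in expectation from a random start. This holds under M1 or M2, hence under the hypotheses of [3], once a weight vector is available. A variant with one more solve applies to H-matrices with positive diagonal and known dominance weights, and to convex or concave nonlinearities with any number of breakpoints.

Two questions remain open. The lower bounds use nonsymmetric matrices and restricted access to the data, so they do not exclude further gains from symmetry or from sparsity. It is also not known whether the term $m$ in Theorem 2.5 can be removed.
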